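\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\program}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1} #2}}\end{center}}

\begin{document}

\title{A simpler proof of the co-design theorem for min-jumping rules in linear impulsive systems under range dwell-time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat's co-design theorem concerns linear impulsive sampled-data systems whose sampling intervals lie in a compact interval of positive times. It states that a Lyapunov--Metzler stabilization condition is equivalent to each of two sets of clock-dependent matrix inequalities. A short self-contained proof is given. In each set, the flow and initial conditions have an explicit extremal solution, and the jump condition needs to be tested on that solution only. The usual inversion of an unknown matrix function is thereby avoided. The exactness of the associated sum of squares programs, for sufficiently large degree, is then obtained from Euler's approximation of the exponential, without the Stone--Weierstrass theorem or any representation theorem for positive matrix polynomials. Periodic sampling and switched impulsive systems are covered.
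\end{abstract}

\section{Introduction}

Co-design is the joint synthesis of two parts of a control loop, here a sampled-data feedback and a rule that selects a jump map whenever a measurement arrives. A natural rule attaches a quadratic form to each choice and picks the smallest. For switched systems, Geromel and Colaneri \cite{GC} showed that such a rule is stabilizing when the forms satisfy Lyapunov--Metzler inequalities. Under aperiodic sampling, these inequalities involve a matrix exponential with an uncertain argument. Clock-dependent conditions \cite{AS,B13,Xiang} replace the exponential by a differential inequality.

The two ideas were combined by Briat in \cite{B17}. The main result there, Theorem 3, is the equivalence of (a) a Lyapunov--Metzler condition, (b) a clock-dependent analysis condition and (c) a clock-dependent synthesis condition, together with the stability of the resulting closed loop. Its Theorems 9 and 10 add that sum of squares (SOS) relaxations of large degree lose nothing. Its Theorems 12 and 13 treat switched systems.

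The proof in \cite{B17} follows the route of \cite[Theorems 2.1 and 3.1]{B13}. First, (a) and (b) are shown to be equivalent. Then (b) is turned into (c) by inverting the unknown clock-dependent matrix. This second step is only indicated in \cite{B17}. To carry it out, one shows that all solutions of (b) and all solutions of (c) are positive definite on the whole clock interval, differentiates the inverse, and converts the three inequalities one by one. Later synthesis results also rest on changes of variables \cite{HS,BFP}, and we know of no simpler proof in the literature. For the SOS results, \cite{B17} uses the Stone--Weierstrass theorem and a representation theorem for matrix polynomials that are positive on an interval; see \cite{SH}.

The purpose of this paper is to prove the same theorems with fewer steps and weaker tools. We do not transform (b) into (c). Instead, one comparison lemma eliminates the unknown function from each of them, and what remains is (a) in both cases. The two positivity arguments and the differentiation of the inverse disappear. For the SOS results, we write down a polynomial solution of the form $(\id+\tau\cL/r)^rX$, where $\cL$ is a linear operator. Multiplying out its $r$ factors gives the certificates, so neither of the two theorems just mentioned is needed.

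Several ingredients are borrowed. The stability argument is that of \cite{GC}. The comparison lemma is classical \cite[Chapter 4]{AFIJ}, and our proof of (a)$\Leftrightarrow$(b) condenses the one in \cite{B13,B17}. Certifying positivity by Bernstein coefficients is an old idea (see \cite{PR}), and so is reading these coefficients from a multi-affine form \cite{Ramshaw}. Converse SOS Lyapunov theorems for nonlinear differential equations have been derived from Picard iteration \cite{PP} and from Bernstein approximation \cite{ZZG}. Our contributions are the direct elimination in (c) and the Euler certificate of Proposition \ref{prop:euler}. None of the cited results is used without proof.

\medskip
\noindent\textbf{Notations.} We write $\mathbb S^\nu$ for the real symmetric $\nu\times\nu$ matrices, and $\preceq$, $\prec$ for the semidefinite order and its strict version. Functions are compared pointwise. The operators $\col_j$ and $\diag_j$ arrange blocks indexed by $j=1,\dots,N$ in a column and on a diagonal. A matrix $\Pi=[\pi_{ji}]\in\mathbb R^{N\times N}$ is \emph{stochastic} if $\pi_{ji}\ge0$ and $\sum_j\pi_{ji}=1$ for each $i$.

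\section{Problem formulation}

Throughout, $0<T_{min}\le T_{max}<\infty$ and $\cT:=[T_{min},T_{max}]$. A sequence of sampling instants $\{t_k\}_{k\ge0}$ is \emph{admissible} if $T_k:=t_{k+1}-t_k\in\cT$ for all $k$. The systems of \cite{B17} are
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_jx(t)+B_ju(t), && t\in(t_k,t_{k+1}),\\
u(t)&=K^1_{j,i}x(t_k)+K^2_{j,i}u(t_k), && t\in(t_k,t_{k+1}],\\
x(t_k^+)&=J_{j,i}x(t_k), && \text{where } i=\sigma(t_k),\ j=\sigma(t_k^+).
\end{aligned}
\end{equation}
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, trajectories are left-continuous, and the mode $\sigma\in\{1,\dots,N\}$ is constant on each $(t_k,t_{k+1}]$. Put $\chi:=\col(x,u)$ and $\nu:=n+m$.

The problem is to find gains and a rule for $\sigma$ that give asymptotic stability for every admissible sequence. The conditions below in fact give \emph{uniform exponential stability}: $|\chi(t)|\le ce^{-\alpha(t-t_0)}|\chi(t_0)|$ for $t\ge t_0$, with $c,\alpha>0$ independent of the admissible sequence.

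Unless stated otherwise, matrix inequalities are required for all $i=1,\dots,N$, all $\tau\in[0,T_{max}]$ and all $\theta\in\cT$. Since $\cT$ is compact, continuous functions $H_i$ satisfy $H_i(\theta)\prec0$ if and only if $H_i(\theta)+\eps I\preceq0$ for some $\eps>0$. We pass freely between these two forms.

\section{Results for sampled-data impulsive systems}\label{sec:imp}

\subsection{Preliminaries}

In this section $A_j=A$ and $B_j=B$, and the jump matrices and gains depend on the new mode only. Then \eqref{eq:sys} becomes
\begin{equation}\label{eq:imp}
\dot\chi=\bar A\chi,\qquad \chi(t_k^+)=\bar J_{\sigma(t_k^+)}\chi(t_k),\qquad \bar J_i:=\bar J_i^0+\bar J_i^1K_i,
\end{equation}
with
\[
\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad
\bar J_i^0=\begin{bmatrix}J_i&0\\0&0\end{bmatrix},\qquad
\bar J_i^1=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad
K_i=\begin{bmatrix}K_i^1&K_i^2\end{bmatrix}.
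\]
Matrices $P_i\succ0$ in $\mathbb S^\nu$ define the min-jumping rule
\begin{equation}\label{eq:rule}
\sigma(t_k^+)\in\arg\min_i\ \chi(t_k)^TP_i\chi(t_k),
\end{equation}
in which ties may be broken arbitrarily. Given also a stochastic $\Pi$, set
\[
Q_i:=\sum_j\pi_{ji}P_j\succ0,\qquad R_i(\tau):=e^{\bar A^T\tau}Q_ie^{\bar A\tau}\succ0.
\]
The Lyapunov--Metzler condition is
\begin{equation}\label{eq:LM}
\bar J_i^TR_i(\theta)\bar J_i\prec P_i.
\end{equation}

\begin{proposition}\label{prop:stab}
If \eqref{eq:LM} holds, then \eqref{eq:imp}--\eqref{eq:rule} is uniformly exponentially stable.
\end{proposition}
\begin{proof}
By compactness, $\bar J_i^TR_i(\theta)\bar J_i\preceq\rho P_i$ for some $\rho\in(0,1)$. Let $\chi_k:=\chi(t_k)$, $v_k:=\min_j\chi_k^TP_j\chi_k$ and $i:=\sigma(t_k^+)$. A minimum is at most an average, so
\[
v_{k+1}\le\chi_{k+1}^TQ_i\chi_{k+1}=\chi_k^T\bar J_i^TR_i(T_k)\bar J_i\chi_k\le\rho v_k.
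\]
Thus $|\chi_k|$ decays geometrically. On $(t_k,t_{k+1}]$, $|\chi(t)|$ is at most a fixed multiple of $|\chi_k|$, and $t-t_0\le(k+1)T_{max}$. The claim follows.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $F\in\mathbb R^{\nu\times\nu}$ and $X\in\mathbb S^\nu$. Among differentiable functions $S:[0,T_{max}]\to\mathbb S^\nu$,
\begin{enumerate}[(i)]
\item $e^{F^T\tau}Xe^{F\tau}$ is the least solution of $-\dot S+F^TS+SF\preceq0$, $S(0)\succeq X$;
\item $e^{-F\tau}Xe^{-F^T\tau}$ is the greatest solution of $\dot S+SF^T+FS\preceq0$, $S(0)\preceq X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequalities in (i) say that $e^{-F^T\tau}S(\tau)e^{-F\tau}$ is nondecreasing and starts at or above $X$. The least such function is the constant $X$. For (ii), apply (i) to $(-F^T,-X,-S)$.
\end{proof}

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 3]{B17}}]\label{th:main}
Statements (a), (b) and (c) below are equivalent.
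\begin{enumerate}[(a)]
\item Condition \eqref{eq:LM} holds for some $P_i\succ0$, $K_i\in\mathbb R^{m\times\nu}$ and stochastic $\Pi$.
\item For some $P_i\succ0$, $K_i\in\mathbb R^{m\times\nu}$, stochastic $\Pi$, $\eps>0$ and differentiable $S_i:[0,T_{max}]\to\mathbb S^\nu$,
\begin{align}
-\dot S_i(\tau)+\bar A^TS_i(\tau)+S_i(\tau)\bar A&\preceq0,\label{b1}\\
-P_i+\bar J_i^TS_i(\theta)\bar J_i+\eps I&\preceq0,\label{b2}\\
Q_i-S_i(0)&\preceq0.\label{b3}
\end{align}
\item For some $\tilde P_i\succ0$, $U_i\in\mathbb R^{m\times\nu}$, stochastic $\Pi$ and differentiable $\tilde S_i:[0,T_{max}]\to\mathbb S^\nu$,
\begin{align}
\dot{\tilde S}_i(\tau)+\tilde S_i(\tau)\bar A^T+\bar A\tilde S_i(\tau)&\preceq0,\label{c1}\\
\begin{bmatrix}-\tilde P_i&Y_i^T\\Y_i&-\tilde S_i(\theta)\end{bmatrix}&\prec0,\label{c2}\\
-\diag_j\{\tilde P_j\}+V_i\tilde S_i(0)V_i^T&\preceq0,\label{c3}
\end{align}
where $Y_i:=\bar J_i^0\tilde P_i+\bar J_i^1U_i$ and $V_i:=\col_j\{\pi_{ji}^{1/2}I_\nu\}$.
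\end{enumerate}
Every solution of (c) gives a solution $P_i=\tilde P_i^{-1}$, $K_i=U_i\tilde P_i^{-1}$ of \eqref{eq:LM}. With these matrices, \eqref{eq:imp}--\eqref{eq:rule} is uniformly exponentially stable, hence asymptotically stable for every admissible sequence.
\end{theorem}

\begin{proof}
The relations $\tilde P_i=P_i^{-1}$ and $U_i=K_i\tilde P_i$ match the constant unknowns bijectively, and give $Y_i=\bar J_i\tilde P_i$. Fix these unknowns and $\Pi$.

\medskip\noindent\textbf{Proof that (b) is equivalent to (a).}
By Lemma \ref{lem:comp}(i), the least solution of \eqref{b1} and \eqref{b3} is $R_i$. Decreasing $S_i$ preserves \eqref{b2}. So (b) is feasible exactly when $R_i$ satisfies \eqref{b2} for some $\eps>0$, which is \eqref{eq:LM}.

\medskip\noindent\textbf{Proof that (c) is equivalent to (a).}
Let $D_i:=\col_j\{\pi_{ji}^{1/2}P_j^{1/2}\}$, so that $D_i^TD_i=Q_i$. By congruence, \eqref{c3} reads $D_i\tilde S_i(0)D_i^T\preceq I$. The symmetric matrices $D_i\tilde S_i(0)D_i^T$ and $Q_i^{1/2}\tilde S_i(0)Q_i^{1/2}$ have the same nonzero eigenvalues, namely those of $\tilde S_i(0)Q_i$. Hence \eqref{c3} is equivalent to $\tilde S_i(0)\preceq Q_i^{-1}$.

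By Lemma \ref{lem:comp}(ii), the greatest solution of \eqref{c1} and \eqref{c3} is therefore $e^{-\bar A\tau}Q_i^{-1}e^{-\bar A^T\tau}=R_i(\tau)^{-1}$. Increasing $\tilde S_i$ preserves \eqref{c2}. So (c) is feasible exactly when $R_i^{-1}$ satisfies \eqref{c2}. By a Schur complement, this means
\[
\tilde P_i\bigl(\bar J_i^TR_i(\theta)\bar J_i-P_i\bigr)\tilde P_i\prec0,
\]
which is again \eqref{eq:LM}.

\medskip
The constant unknowns were fixed throughout, so the last assertions follow from Proposition \ref{prop:stab}.
\end{proof}

The block structure of $\bar A$ and $\bar J_i$ plays no role in this section. In particular, the case $m=0$ gives \cite[Corollary 4]{B17}, where only the rule is designed.

\subsection{Sum of squares conditions and asymptotic exactness}

A matrix polynomial is \emph{SOS} if it equals $\Xi^T\Xi$ for some rectangular matrix polynomial $\Xi$. Sums of SOS matrices are SOS, as one sees by stacking the factors. For a scalar quadratic $p$ and $d\ge1$, let $\cC_d(p)$ be the set of matrices $\Sigma_0+p\Sigma_1$, with $\Sigma_0$ and $\Sigma_1$ SOS of degrees at most $2d$ and $2d-2$. Such a matrix is positive semidefinite wherever $p\ge0$. With
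\[
g(\tau):=\tau(T_{max}-\tau),\qquad h(\tau):=(\tau-T_{min})(T_{max}-\tau),
\]
the first two programs of \cite{B17} impose the following constraints on a scalar $\eps>0$ and on symmetric matrix polynomials of degree at most $2d$.

\program{Box 1.}{$P_i\succeq\eps I$, condition \eqref{b3} holds, and
\[
\dot S_i-\bar A^TS_i-S_i\bar A\in\cC_d(g),\qquad P_i-\eps I-\bar J_i^TS_i\bar J_i\in\cC_d(h).
\]}

\program{Box 2.}{$\tilde P_i\succeq\eps I$, condition \eqref{c3} holds, $\Delta_i$ is SOS, and
\[
-\dot{\tilde S}_i-\tilde S_i\bar A^T-\bar A\tilde S_i\in\cC_d(g),\qquad
\begin{bmatrix}\tilde P_i-\eps I&Y_i^T\\Y_i&\tilde S_i-h\Delta_i\end{bmatrix}\text{ is SOS}.
\]}

All our certificates come from the following expansion.

\begin{lemma}\label{lem:affine}
Let $a<b$ and $r=2d$. Suppose that $G:\mathbb R^r\to\mathbb S^\nu$ is affine in each argument separately and positive semidefinite on $\{a,b\}^r$. Then $G(\tau,\dots,\tau)\in\cC_d\bigl((\tau-a)(b-\tau)\bigr)$.
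\end{lemma}
\begin{proof}
Let $k(s)$ count the entries of $s$ equal to $b$. Linear interpolation in each argument gives
\[
G(\tau,\dots,\tau)=(b-a)^{-r}\sum_{s\in\{a,b\}^r}(\tau-a)^{k(s)}(b-\tau)^{r-k(s)}G(s).
\]
The two exponents have the same parity. Each scalar weight is thus a square, or $(\tau-a)(b-\tau)$ times a square.
\end{proof}

\begin{proposition}[Euler certificate]\label{prop:euler}
Let $F,M\in\mathbb R^{\nu\times\nu}$ and $X,W\in\mathbb S^\nu$, with $X\succ0$ or $X\prec0$. Suppose that $M^Te^{F^T\theta}Xe^{F\theta}M\prec W$ on $\cT$. Then, for every sufficiently large $d$, some symmetric matrix polynomial $S$ of degree at most $2d$ satisfies
\[
S(0)=X,\qquad \dot S-F^TS-SF\in\cC_d(g),\qquad W-M^TSM\in\cC_d(h).
\]
\end{proposition}
\begin{proof}
Define operators on $\mathbb S^\nu$ by $\cL H:=F^TH+HF$ and $\cL_\delta:=\cL+\delta\,\id$, so that $e^{t\cL_\delta}H=e^{\delta t}e^{F^Tt}He^{Ft}$. By continuity and compactness, we can fix a small $\delta$ with $\delta X\succ0$ and a small $\eta>0$ such that
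\begin{equation}\label{eq:margin}
W-M^T(e^{t\cL_\delta}X)M\succ0\quad\text{for }t\in[a,b]:=[T_{min}-\eta,T_{max}+\eta].
\end{equation}
Put $r:=2d$ and
\[
E(t):=\id+\frac tr\cL_\delta,\qquad S(\tau):=E(\tau)^rX.
\]
Then $S(0)=X$ and $\dot S(\tau)=E(\tau)^{r-1}\cL_\delta X$. All these operators commute. Hence $\dot S-\cL S$ and $W-M^TSM$ are the values at $s=(\tau,\dots,\tau)$ of
\begin{align*}
G_1(s)&:=E(s_1)\cdots E(s_{r-1})\Bigl(\delta X-\frac{s_r}{r}\cL\cL_\delta X\Bigr),\\
G_2(s)&:=W-M^T\bigl(E(s_1)\cdots E(s_r)X\bigr)M,
\end{align*}
respectively. Both maps are affine in each argument.

For $t$ in a fixed bounded interval, $E(t)=e^{t\cL_\delta/r}(\id+O(r^{-2}))$. Multiplying gives
\[
E(s_1)\cdots E(s_q)=e^{(s_1+\dots+s_q)\cL_\delta/r}+O(1/r),
\]
uniformly over $q\le r$ and over $s_1,\dots,s_q$ in that interval. So the values of $G_1$ on $\{0,T_{max}\}^r$ lie within $O(1/r)$ of the set $\{e^{t\cL_\delta}(\delta X):0\le t\le T_{max}\}$. Likewise, the values of $G_2$ on $\{a,b\}^r$ lie within $O(1/r)$ of the set of matrices in \eqref{eq:margin}. Both sets are compact, do not depend on $r$, and consist of positive definite matrices.

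For large $r$, Lemma \ref{lem:affine} therefore applies to $G_1$ on $[0,T_{max}]$ and to $G_2$ on $[a,b]$. Finally, $(\tau-a)(b-\tau)$ equals $h(\tau)$ plus the positive constant $\eta(T_{max}-T_{min}+\eta)$, so $\cC_d\bigl((\tau-a)(b-\tau)\bigr)\subseteq\cC_d(h)$.
\end{proof}

\begin{theorem}[{\cite[Theorems 9 and 10]{B17}}]\label{th:sos}
Fix $P_i\succ0$, $K_i$ and a stochastic $\Pi$, and let $\tilde P_i=P_i^{-1}$, $U_i=K_i\tilde P_i$. If Box 1 or Box 2 is feasible for some $d$, then \eqref{eq:LM} holds. Conversely, if \eqref{eq:LM} holds, then both are feasible for every sufficiently large $d$.
\end{theorem}
\begin{proof}
\textbf{Proof that feasibility implies \eqref{eq:LM}.}
Box 1 implies \eqref{b1}--\eqref{b3}, hence \eqref{eq:LM}. Box 2 implies \eqref{c1} and \eqref{c3}, hence $\tilde S_i-h\Delta_i\preceq R_i^{-1}$ on $\cT$. Therefore
\begin{equation}\label{eq:block}
\begin{bmatrix}\tilde P_i-\eps I&Y_i^T\\Y_i&R_i(\theta)^{-1}\end{bmatrix}\succeq0.
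\end{equation}
A Schur complement gives $\tilde P_i(P_i-\bar J_i^TR_i(\theta)\bar J_i)\tilde P_i\succeq\eps I$, and \eqref{eq:LM} follows.

\medskip\noindent\textbf{Proof that \eqref{eq:LM} implies feasibility.}
Take $\eps>0$ so small that $\bar J_i^TR_i(\theta)\bar J_i\prec P_i-\eps I$ and that \eqref{eq:block} holds strictly. Proposition \ref{prop:euler} with $(F,X,M,W)=(\bar A,Q_i,\bar J_i,P_i-\eps I)$ solves Box 1.

For Box 2, let $C_i:=Y_i(\tilde P_i-\eps I)^{-1}Y_i^T$, so that $C_i\prec R_i(\theta)^{-1}$. Apply Proposition \ref{prop:euler} to $(-\bar A^T,-Q_i^{-1},I,-C_i)$ and set $\tilde S_i:=-S$. Then the differential constraint holds, and $\tilde S_i(0)=Q_i^{-1}$ gives \eqref{c3}. Moreover, $\tilde S_i-C_i=\Sigma_i+h\Delta_i$ with $\Sigma_i$ and $\Delta_i$ SOS. The block matrix in Box 2 equals
\[
\begin{bmatrix}\tilde P_i-\eps I&Y_i^T\\Y_i&C_i\end{bmatrix}+\begin{bmatrix}0&0\\0&\Sigma_i\end{bmatrix}.
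\]
The first term is constant and positive semidefinite, so the sum is SOS.
\end{proof}

\section{Results for sampled-data impulsive switched systems}

\subsection{Preliminaries}

For the general system \eqref{eq:sys}, form $\bar A_i$ and $\bar J_{j,i}=\bar J^0_{j,i}+\bar J^1_{j,i}K_{j,i}$ as in Section \ref{sec:imp}. When the current mode is $i=\sigma(t_k)$, the rule is
\begin{equation}\label{eq:rule2}
\sigma(t_k^+)\in\arg\min_j\ \chi(t_k)^T\bar J_{j,i}^TP_j\bar J_{j,i}\chi(t_k).
\end{equation}
The Lyapunov--Metzler condition becomes
\begin{equation}\label{eq:LM2}
e^{\bar A_i^T\theta}\hat Q_ie^{\bar A_i\theta}\prec P_i,\qquad \hat Q_i:=\sum_j\pi_{ji}\bar J_{j,i}^TP_j\bar J_{j,i}\succeq0.
\end{equation}
Unlike $Q_i$, the matrix $\hat Q_i$ may be singular.

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 12]{B17}}]\label{th:sw}
Statements (a), (b) and (c) below are equivalent.
\begin{enumerate}[(a)]
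\item Condition \eqref{eq:LM2} holds for some $P_i\succ0$, $K_{j,i}$ and stochastic $\Pi$.
\item For some $P_i\succ0$, $K_{j,i}$, stochastic $\Pi$, $\eps>0$ and differentiable symmetric $S_i$,
\[
-\dot S_i+\bar A_i^TS_i+S_i\bar A_i\preceq0,\qquad S_i(\theta)+\eps I\preceq P_i,\qquad \hat Q_i\preceq S_i(0).
\]
\item For some $\tilde P_i\succ0$, $U_{j,i}$, stochastic $\Pi$, $\eps>0$ and differentiable symmetric $\tilde S_i$,
\begin{gather}
\dot{\tilde S}_i+\tilde S_i\bar A_i^T+\bar A_i\tilde S_i\preceq0,\qquad \tilde P_i+\eps I\preceq\tilde S_i(\theta),\label{s1}\\
\begin{bmatrix}-\tilde S_i(0)&\hat V_i^T\\ \hat V_i&-\diag_j\{\tilde P_j\}\end{bmatrix}\preceq0,\label{s2}
\end{gather}
where $\hat V_i:=\col_j\{\pi_{ji}^{1/2}(\bar J_{j,i}^0\tilde S_i(0)+\bar J_{j,i}^1U_{j,i})\}$.
\end{enumerate}
Every solution of (c) has $\tilde S_i(0)\succ0$ and gives a solution $P_i=\tilde P_i^{-1}$, $K_{j,i}=U_{j,i}\tilde S_i(0)^{-1}$ of \eqref{eq:LM2}. Under \eqref{eq:LM2}, the system \eqref{eq:sys} with the rule \eqref{eq:rule2} is uniformly exponentially stable.
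\end{theorem}
\begin{proof}
\textbf{Proof that (b) is equivalent to (a).}
By Lemma \ref{lem:comp}(i), it is necessary and sufficient that the middle inequality hold for the least solution $e^{\bar A_i^T\tau}\hat Q_ie^{\bar A_i\tau}$ of the other two. This is \eqref{eq:LM2}.

\medskip\noindent\textbf{Proof that (c) is equivalent to (a).}
Let $P_i=\tilde P_i^{-1}$ and prescribe $Z_i:=\tilde S_i(0)$. By Lemma \ref{lem:comp}(ii), \eqref{s1} is feasible with this initial value exactly when
\begin{equation}\label{eq:Z}
\tilde P_i\prec e^{-\bar A_i\theta}Z_ie^{-\bar A_i^T\theta},
\end{equation}
that is, when $Z_i\succ0$ and $e^{\bar A_i^T\theta}Z_i^{-1}e^{\bar A_i\theta}\prec P_i$. We may then write $U_{j,i}=K_{j,i}Z_i$. A Schur complement turns \eqref{s2} into $Z_i\hat Q_iZ_i\preceq Z_i$, or $\hat Q_i\preceq Z_i^{-1}$. These conditions on $Z_i$ imply \eqref{eq:LM2}. Conversely, under \eqref{eq:LM2}, they hold for $Z_i=(\hat Q_i+\eta I)^{-1}$ with small $\eta>0$.

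\medskip\noindent\textbf{Proof of stability.}
Choose $\rho\in(0,1)$ such that \eqref{eq:LM2} holds with right-hand side $\rho P_i$. Let $i:=\sigma(t_k^+)$ and $v_k:=\chi(t_k^+)^TP_i\chi(t_k^+)$. By \eqref{eq:rule2},
\[
v_{k+1}\le\chi(t_{k+1})^T\hat Q_i\chi(t_{k+1})\le\rho v_k,
\]
and we conclude as in Proposition \ref{prop:stab}.
\end{proof}

\subsection{Sum of squares conditions}

Up to a congruence that changes the sign of the off-diagonal blocks in \eqref{s2}, the third program of \cite{B17} is the following.

\program{Box 3.}{$\tilde P_i\succeq\eps I$, condition \eqref{s2} holds, and
\[
-\dot{\tilde S}_i-\tilde S_i\bar A_i^T-\bar A_i\tilde S_i\in\cC_d(g),\qquad \tilde S_i-\tilde P_i-\eps I\in\cC_d(h).
\]}

\begin{theorem}[{\cite[Theorem 13]{B17}}]
Statement (a) of Theorem \ref{th:sw} holds if and only if Box 3 is feasible for some $d$, with $\eps>0$ and $\Pi$ stochastic.
\end{theorem}
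\begin{proof}
Box 3 implies \eqref{s1}--\eqref{s2}, hence (a). Conversely, take $Z_i\succ0$ and $U_{j,i}$ as in the preceding proof. Choose $\eps>0$ such that $\tilde P_i\succeq\eps I$ and \eqref{eq:Z} holds with $\tilde P_i+\eps I$ on the left. Apply Proposition \ref{prop:euler} to $(-\bar A_i^T,-Z_i,I,-\tilde P_i-\eps I)$ and set $\tilde S_i:=-S$. Both memberships in Box 3 follow, and \eqref{s2} holds because $\tilde S_i(0)=Z_i$.
\end{proof}

\section{Examples}

The first example illustrates the certificates. The other two show degenerate cases that the earlier route must treat separately and that the proofs above already include.

\subsection{Example 1. An Euler certificate of degree two}

Let $n=N=1$, $m=0$, $A=1/2$, $J_1=1/3$, $P_1=1$ and $\cT=[2/3,1]$. With $\delta=2$ and $r=2$, the Euler polynomial is $S(\tau)=(1+3\tau/2)^2$. The expansion of Lemma \ref{lem:affine}, on $[0,1]$ and on $\cT$, gives
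\[
\dot S-S=2(1-\tau)^2+\tfrac54\tau^2+\tfrac{11}2g(\tau),\qquad
1-\tfrac{11}{36}-\tfrac19S=\tfrac94(1-\tau)^2+\tfrac52h(\tau).
\]
This solves Box 1 with $\eps=11/36$.

\subsection{Example 2. A solution that cannot be inverted}

Let $n=m=N=1$ and $J_1=0$. Box 2 is solved by $\tilde P_1=I$, $U_1=0$, $\eps=1/2$ and $\tilde S_1=\Delta_1=0$. This $\tilde S_1$ violates the strict inequality \eqref{c2} and has no inverse. The proof of Theorem \ref{th:sos} is unaffected, since it uses only $\tilde S_1\preceq R_1^{-1}$.

\subsection{Example 3. Periodic sampling}

Let $T_{min}=T_{max}=T$, so that $h(\tau)=-(\tau-T)^2$. The polynomial $\tau-T$ is nonnegative on $\cT$ but lies in no $\cC_d(h)$. Indeed, $\tau-T=\Sigma_0+h\Sigma_1$ would force $\Sigma_0(T)=0$ and $\dot\Sigma_0(T)=1$, which is impossible for $\Sigma_0\ge0$. The non-strict representation theorem quoted in \cite[Proposition 6]{B17} therefore requires $T_{min}<T_{max}$. Proposition \ref{prop:euler} has no such restriction, so the exactness theorems do hold for periodic sampling.

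\section{Conclusion}

Both clock-dependent conditions in the co-design theorem of \cite{B17} reduce to the Lyapunov--Metzler condition when they are tested on their extremal solutions. Euler polynomials for slightly perturbed extremal solutions then supply the SOS certificates. The degree obtained in this way depends on the data and on the margin in the Lyapunov--Metzler inequality, and it is not claimed to be minimal.

\end{document}
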